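# A sample size threshold for the matching preconditioner in optimal control with rough log-normal coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nobile and Vanzan proposed a matching approximation $S_{\rm LR}$ of the Schur complement $S$ in robust optimal control under uncertainty, and observed that it is robust for smooth random fields. We ask how its quality depends on the number $N$ of samples when the field is rough. We consider linear finite elements on quasi-uniform meshes of a convex polytope in two or three dimensions, and a log-normal diffusion coefficient of Matérn smoothness $\nu\in(0,1)$. Let $k=\min\{h^{-1},\beta^{-1/4}\}$, where $h\le1$ is the mesh size and $\beta\le1$ the regularization parameter. For $N\ge2$ Monte Carlo samples, we prove that, with any prescribed probability less than one, the largest eigenvalue of $S_{\rm LR}^{-1}S$ lies between constant multiples of $1+k^{2-2\nu}/N$ and $1+k^{2-2\nu+\varepsilon}/N$. The exactly applied preconditioner is therefore not robust for fixed $N$, but becomes robust once $N$ exceeds $k^{2-2\nu+\varepsilon}$. The main tool is a reverse Jensen inequality: for these fields, the $L^2$ norm of the mean state controls every moment of the $L^2$ norm of the state, uniformly in the source term and the mesh. This inequality fails for some bounded Hölder fields, and in one dimension for $\nu<1/2$. All constants may depend on the law of the field, in particular on its variance.

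## 1. Introduction

In a robust Optimal Control Problem (OCP) under uncertainty, a single deterministic control acts on all realizations of a random partial differential equation. Once the expectations are replaced by averages over $N$ samples, the optimality conditions form a saddle point system that couples $N$ state and $N$ adjoint equations. Block diagonal preconditioners for such systems require a good approximation of the Schur complement $S$ [16].

For deterministic distributed control, the matching approximation of Pearson and Wathen [20] gives eigenvalues in $[1/2,1]$ for every mesh size $h$ and regularization parameter $\beta$. The lower bound $1/2$ is purely algebraic [19]. Upper bounds depend on the problem; see [21] for active set methods.

Nobile and Vanzan [18] extended the construction to robust OCPs. They showed that their approximation $S_{\rm LR}$ leaves at most twice as many non-unit eigenvalues as there are spatial unknowns, but did not bound these from above. In their experiments, all with smooth fields, the spectrum is almost insensitive to $\beta$ and to the number of quadrature nodes. Later work studies multigrid solvers for the same system [5], and preconditioners for stochastic Galerkin discretizations [11, 12]. We know of no estimate of $\lambda_{\max}(S_{\rm LR}^{-1}S)$ in terms of the regularity of the field.

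The sample size is usually treated as a parameter against which a preconditioner must be protected. In this manuscript we ask whether, for a rough field, a large sample is what makes the preconditioner work. We consider log-normal fields of Matérn smoothness $0<\nu<1$, convex polytopes in dimension two or three, and quasi-uniform linear elements. For $N\ge2$ independent samples, Theorem 7.3 gives, with probability at least $1-\eta$,
$$
c_\eta\Big(1+\frac{k^{2-2\nu}}N\Big)\le\lambda_{\max}(S_{\rm LR}^{-1}S)\le C_{\eta,\varepsilon}(1+\gamma)\Big(1+\frac{k^{2-2\nu+\varepsilon}}N\Big),\qquad k=\min\{h^{-1},\beta^{-1/4}\}.
$$
Here $\gamma$ is the weight of the variance in the objective. For the exponential covariance, the threshold is $N\approx k$.

We first show that the largest eigenvalue is determined, up to an additive $1/2$, by the worst ratio between the standard deviation of the state and its regularized mean. This leads to the question whether
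$$
\mathbb E\|y\|_{L^2(D)}^2\le C\,\|\mathbb Ey\|_{L^2(D)}^2\quad\text{for all source terms.}\tag{1.1}
$$
The analogue in $H^1_0$ follows from ellipticity. In $L^2$ it does not, because spectrally equivalent elliptic operators need not be equivalent in norm [10]. For smooth coefficients, the averaged Green operator is elliptic in the interior, and Cârstea [3] computes the leading terms of its symbol. For bounded Hölder fields, we show that the mesh-uniform version of (1.1) can fail. Nevertheless, (1.1) holds for all the log-normal fields above, however small $\nu$ is (Theorem 6.4).

Our proof combines sensitivity estimates with functional inequalities in probability. This strategy, including a reverse Hölder step, comes from the annealed Green function estimates of Marahrens and Otto [14] and Gloria and Marahrens [9]; see [6] for log-normal fields. Those works bound moments of Green functions and correctors from above. Inequality (1.1) also needs a lower bound on the mean, for arbitrarily oscillatory sources.

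The manuscript has the following structure. Sections 2–4 introduce the notation, the model and its discretization. Section 5 studies $S_{\rm LR}$ for an arbitrary fixed set of samples. Section 6 proves (1.1), and Section 7 treats Monte Carlo sampling.

## 2. Notation

Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded convex polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(D)$, and $\|\cdot\|_\infty$ for the supremum norm. The full Hölder norm is $\|\cdot\|_{C^\alpha}$, $0<\alpha\le1$. For $\alpha=1$ it is the Lipschitz norm, also written $\|\cdot\|_{\rm Lip}$. The Schatten norms are $\|\cdot\|_{S_p}$.

Composing $m\in C^\alpha(\overline D)$ with the projection onto $\overline D$ and mollifying gives, for $0<\delta\le1$, a function $m_\delta$ with
$$
\|m_\delta\|_\infty\le\|m\|_\infty,\quad\|m_\delta\|_{C^\alpha}\le\|m\|_{C^\alpha},\quad
\|m-m_\delta\|_\infty+\delta\|m_\delta\|_{\rm Lip}\le C\delta^\alpha\|m\|_{C^\alpha}.\tag{2.1}
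$$
We often use the Heinz inequality: $0\le X\le Y$ implies $X^\theta\le Y^\theta$ for $0\le\theta\le1$.

The constants $c,C>0$ may depend on $D$, on the regularity of the mesh family, on fixed exponents and on the law of the random field. They never depend on $h,\beta,\gamma,N$, the quadrature weights or the samples.

## 3. Problem setting

The state solves
$$
-\operatorname{div}(e^{g(x,\omega)}\nabla y)=u\ \text{ in }D,\qquad y=0\ \text{ on }\partial D,\tag{3.1}
$$
and the deterministic control $u\in L^2(D)$ minimizes
$$
\tfrac12\mathbb E\|y-y_d\|^2+\tfrac\gamma2\mathbb E\|y-\mathbb Ey\|^2+\tfrac\beta2\|u\|^2,\qquad\gamma\ge0,\quad0<\beta\le1.
$$
Sections 6 and 7 use the following hypothesis.

**Assumption 1 (On the random field).** The field $g$ is centered and Gaussian. For some $\nu\in(0,1)$, its Cameron–Martin space $H$ is $H^{\nu+d/2}(D)$, with an equivalent norm.

This holds if $g$ is stationary with spectral density comparable to $(1+|\xi|^2)^{-\nu-d/2}$. It thus covers Matérn fields of any variance and correlation length, and $\nu=1/2$ gives the exponential covariance.

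Since $H\subset C^\nu(\overline D)$, we have $\mathbb E|g(x)-g(x')|^2\le C|x-x'|^{2\nu}$. Hence, for each $\alpha<\nu$, $g$ takes values in a separable subspace of $C^\alpha(\overline D)$. By Fernique's theorem,
$$
\mathbb E\exp(p\|g\|_{C^\alpha})<\infty\quad\text{for all }p<\infty.\tag{3.2}
$$

We need two further facts about a centered Gaussian element $\tilde g$ of a separable Banach space, with Cameron–Martin space $\tilde H$ [1, Chapters 4 and 5].

- *Borell's inequality.* If $\mathbb P(\tilde g\in\mathcal E)\ge1/2$, then $\tilde g\in\mathcal E+\{\phi:\|\phi\|_{\tilde H}\le\tau\}$ with probability at least $1-e^{-\tau^2/2}$.
- *Poincaré's inequality.* For a smooth, square integrable function $y$ of $\tilde g$ with values in a Euclidean space, $\mathbb E\|y-\mathbb Ey\|^2\le\mathbb E\sum_j\|\partial_{e_j}y\|^2$, where $(e_j)$ is an orthonormal basis of $\tilde H$.

## 4. Discretization

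### 4.1. Discretization in probability

We take continuous realizations $g_1,\dots,g_N$, $N\ge2$, and positive weights $\zeta_i$ with sum one. The expectation is replaced by $\widehat{\mathbb E}[X]=\sum_i\zeta_iX_i$. *Monte Carlo sampling* means that the $g_i$ are independent copies of $g$ and $\zeta_i=1/N$.

For a fixed Hölder exponent $\alpha$, the symbols $C_g$ and $\widehat C$ denote quantities of the form
$$
C_g=C\exp(C\|g\|_{C^\alpha}),\qquad\widehat C=C\,\widehat{\mathbb E}\big[\exp(C\|g\|_{C^\alpha})\big],\qquad C\ge1.
$$
They may change from line to line. By Jensen's inequality, products and positive powers of quantities $\widehat C$ are bounded by another $\widehat C$.

### 4.2. Discretization in space

Let $Y^h\subset H^1_0(D)$ be the continuous piecewise linear functions on a mesh from a shape regular, quasi-uniform family, with maximal element diameter $h\le1$. The nodes are $x_j$ and the hat functions $\varphi_j$. We equip $Y^h$ with the $L^2$ scalar product and define operators on $Y^h$ by
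$$
(A[m]v,w)=\int_Dm\nabla v\cdot\nabla w,\qquad L=A[1],\qquad K_g=A[e^g]^{-1}.
$$
We set
$$
K_i=K_{g_i},\qquad\widehat G=\widehat{\mathbb E}[K],\qquad s=\sqrt\beta,\qquad k=\min\{h^{-1},\beta^{-1/4}\}.
$$
The norms $\|v\|_\tau=\|L^{\tau/2}v\|$, $\tau\in\mathbb R$, form an exact interpolation scale, and $\|v\|_1=\|\nabla v\|$. The corresponding operator norms are $\|\cdot\|_{\tau\to\tau'}$. We recall that $\|v\|^2$ is comparable to $h^d\sum_jv(x_j)^2$. The min–max principle, the inverse inequality and ellipticity give
$$
cj^{2/d}\le\lambda_j(L)\le Ch^{-2},\qquad
C_g^{-1}L^{-1}\le K_g\le C_gL^{-1},\qquad
\widehat C^{-1}L^{-1}\le\widehat G\le\widehat CL^{-1}.\tag{4.1}
$$

Let $M_s$ be the mass matrix and $A_i$ the stiffness matrix of $e^{g_i}$. As in [18], let
$$
A=\operatorname{diag}(\zeta_iA_i),\quad M=\operatorname{diag}(M_s),\quad Z=\operatorname{diag}(\zeta_iI),\quad\mathbb 1=(I,\dots,I)^\top,
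$$
and $M_\gamma=M((1+\gamma)Z-\gamma Z\mathbb 1\mathbb 1^\top Z)$. The Schur complement of the optimality system and its matching approximation are
$$
S=AM_\gamma^{-1}A+\tfrac1\beta Z\mathbb 1M_s\mathbb 1^\top Z,\qquad
S_{\rm LR}=\big(A+\tfrac1sZ\mathbb 1M_s\mathbb 1^\top Z\big)M_\gamma^{-1}\big(A+\tfrac1sZ\mathbb 1M_s\mathbb 1^\top Z\big).
$$
We denote the extreme eigenvalues of $S_{\rm LR}^{-1}S$ by $\lambda_{\min}$ and $\lambda_{\max}$.

## 5. The matching preconditioner for a fixed set of samples

### 5.1. Reduction to a coefficient of variation

Define
$$
\rho^2=\max_{0\ne u\in Y^h}\frac{\widehat{\mathbb E}\|Ku-\widehat Gu\|^2}{\|(\widehat G+s)u\|^2}.
$$

**Lemma 5.1 (Extreme eigenvalues).** We have $\frac12\le\lambda_{\min}\le1$ and
$$
1+2(1+\gamma)\rho^2\le\lambda_{\max}\le\tfrac32+2(1+\gamma)\rho^2.
$$

*Proof.* Equip $(Y^h)^N$ with the scalar product $\sum_i\zeta_i(v_i,w_i)$, whose Gram matrix is $MZ$. Then $P=\mathbb 1\mathbb 1^\top Z$ is the orthogonal projection onto the constant tuples, which we identify with $Y^h$. With $\mathcal A=\operatorname{diag}(K_i^{-1})$ and $W=P+(1+\gamma)(I-P)$,
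$$
(MZ)^{-1}S=\mathcal AW^{-1}\mathcal A+s^{-2}P,\qquad(MZ)^{-1}S_{\rm LR}=(\mathcal A+s^{-1}P)W^{-1}(\mathcal A+s^{-1}P).
$$
Substitute $z=W^{-1/2}(\mathcal A+s^{-1}P)v$ and define $Tz=s^{-1}Pv$. The generalized Rayleigh quotient becomes
$$
\frac{\|z-Tz\|^2+\|Tz\|^2}{\|z\|^2}=\frac12+\frac{\|(I-2T)z\|^2}{2\|z\|^2}.\tag{5.1}
$$
Averaging the equations $v_i=K_i((W^{1/2}z)_i-Tz)$ gives $Tz=(\widehat G+s)^{-1}\widehat{\mathbb E}[KW^{1/2}z]$. On $\operatorname{Im}P\oplus\operatorname{Ker}P$ we therefore have
$$
I-2T=\begin{pmatrix}I-2T_0&-2T_1\\0&I\end{pmatrix},
$$
where $T_0=(\widehat G+s)^{-1}\widehat G$ and $T_1z=\sqrt{1+\gamma}\,(\widehat G+s)^{-1}\widehat{\mathbb E}[(K-\widehat G)z]$.

Since $\|I-2T_0\|\le1$, (5.1) gives the claim on $\lambda_{\min}$. Passing to the adjoint shows that $r:=\|T_1\|=\sqrt{1+\gamma}\,\rho$. Finally,
$$
1+4r^2\le\|I-2T\|^2\le\Big\|\begin{pmatrix}1&2r\\0&1\end{pmatrix}\Big\|^2=\big(r+\sqrt{1+r^2}\big)^2\le2+4r^2.\qquad\square
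$$

The bound $\lambda_{\min}\ge1/2$ is the known one [18, 19].

### 5.2. Hölder continuous coefficients

For continuous $m$, let $\Pi_mv$ be the nodal interpolant of $mv$. Then $\Pi_m\Pi_{m'}=\Pi_{mm'}$ and $\|\Pi_m\|\le C\|m\|_\infty$. In the spirit of superapproximation [17], we introduce the commutator
$$
F_mv=\nabla\Pi_mv-m\nabla v=\sum_jv(x_j)\,(m(x_j)-m)\nabla\varphi_j.
$$
For a vector field $F$, define $B_gF\in Y^h$ by $\int e^g\nabla B_gF\cdot\nabla w=\int e^gF\cdot\nabla w$ for all $w\in Y^h$. Clearly $\|B_gF\|_1\le C_g\|F\|$.

**Lemma 5.2 (Change of coefficient).** For continuous $g$ and $\phi$,
$$
K_{g+\phi}=\big(\Pi_{e^{-\phi}}-B_{g+\phi}F_{e^{-\phi}}\big)K_g.\tag{5.2}
$$
If $d<r\le\infty$, $\frac1q=\frac12+\frac1r$, and $U$ is a union of elements, then
$$
\|F_mv\|_{L^q(U)}\le C\|\nabla m\|_{L^r(U)}\|v\|_{L^2(U)}.\tag{5.3}
$$

*Proof.* For $y=K_gu$ and $w\in Y^h$,
$$
\int e^{g+\phi}\nabla\Pi_{e^{-\phi}}y\cdot\nabla w=(u,w)+\int e^{g+\phi}F_{e^{-\phi}}y\cdot\nabla w,
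$$
which is (5.2). On an element $\mathsf T$, Morrey's inequality gives $|m(x_j)-m|\le Ch^{1-d/r}\|\nabla m\|_{L^r(\mathsf T)}$. Moreover $|v(x_j)\nabla\varphi_j|\le Ch^{-1-d/2}\|v\|_{L^2(\mathsf T)}$. This proves (5.3) on $\mathsf T$, and Hölder's inequality sums the local bounds. $\square$

In particular,
$$
\|\Pi_mv\|_1\le\|m\|_\infty\|v\|_1+C\|\nabla m\|_\infty\|v\|,\tag{5.4}
$$
so $\|\Pi_m\|_{\theta\to\theta}\le C\|m\|_{\rm Lip}$ for $0\le\theta\le1$.

**Lemma 5.3.** For $0<t<\alpha\le1$,
$$
\|A[m]\|_{1-t\to-1-t}=\|A[m]\|_{1+t\to t-1}\le C\|m\|_\infty^{1-t/\alpha}\|m\|_{C^\alpha}^{t/\alpha}.
$$

*Proof.* The two norms agree by symmetry. For Lipschitz $m$, the identity $(A[m]v,w)=(\Pi_mv,Lw)-\int F_mv\cdot\nabla w$ gives $\|A[m]\|_{0\to-2}\le C\|m\|_{\rm Lip}$. Interpolating with $\|A[m]\|_{1\to-1}\le\|m\|_\infty$, we bound the norm in question by $C\|m\|_\infty^{1-t}\|m\|_{\rm Lip}^t$.

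For general $m\neq0$, choose $\delta^\alpha=\|m\|_\infty/\|m\|_{C^\alpha}$ and write $m=m_\delta+\sum_{j\ge1}(m_{2^{-j}\delta}-m_{2^{1-j}\delta})$. By (2.1), the term of index $j\ge0$ contributes at most $C(2^{-j}\delta)^{\alpha-t}\|m\|_{C^\alpha}$. Summing over $j$ gives the claim. $\square$

We shall twice invert an average by the following observation. If $0\le\theta\le1$, $X(I+E+R)=I$ and $\|E\|_{\theta\to\theta}\le\frac12$, then $X=I-XE-XR$ gives
$$
\|X\|_{\theta\to\theta}\le2+C\|X\|_{1\to1}\|R\|_{\theta\to1}.\tag{5.5}
$$
The first estimate below is a discrete counterpart of the $H^{1+t}$ regularity in [4]. The second concerns the inverse of the sample mean.

**Lemma 5.4 (Regularity of $K_g$ and $\widehat G^{-1}$).** Let $0<t<\alpha\le1$ or $t=\alpha=1$. For $\tau=1\pm t$,
$$
\|K_g\|_{\tau-2\to\tau}\le C_g,\qquad\|\widehat G^{-1}\|_{\tau\to\tau-2}\le\widehat C.
$$

*Proof.* By symmetry it suffices to treat $\tau=\theta:=1-t$. Let $0<\epsilon\le\frac12$.

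If $t<\alpha$, put $\phi=g_\delta$ and $m=e^{g-\phi}-1$. Lemma 5.3 and (2.1) give $\|L^{-1}A[m]\|_{\theta\to\theta}\le C_g\delta^{\alpha-t}$, and we choose $\delta$ so that the right-hand side equals $\epsilon$. If $t=\alpha=1$, put $\phi=g$. In both cases a Neumann series gives $K_{g-\phi}L=I+E_g$. By Lemma 5.2,
$$
K_gL=\Pi_{e^{-\phi}}(I+E_g)+R_g,
$$
$$
\|E_g\|_{\theta\to\theta}\le2\epsilon,\qquad\|\phi\|_\infty\le\|g\|_\infty,\qquad\|\phi\|_{\rm Lip}+\|R_g\|_{\theta\to1}\le\epsilon^{-C}C_g.
$$
The choice $\epsilon=\frac12$ proves the first estimate.

Now apply this decomposition to each $g_i$, with a common $\epsilon$. Set $\bar m=\widehat{\mathbb E}[e^{-\phi}]$ and $n_i=e^{-\phi_i}/\bar m$. Then
$$
\widehat{\mathbb E}[n]=1,\qquad\|1/\bar m\|_\infty\le\widehat{\mathbb E}e^{\|g\|_\infty},\qquad\widehat{\mathbb E}\|n\|_\infty\le\big(\widehat{\mathbb E}e^{\|g\|_\infty}\big)^2.
$$
Let $P_\mu$ be the spectral projection of $L$ onto $[\mu^2,\infty)$. We have $\Pi_{1/\bar m}\widehat GL=I+E+R$, where
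$$
E=\widehat{\mathbb E}[\Pi_nP_\mu E_g],\qquad R=\widehat{\mathbb E}[\Pi_n(I-P_\mu)E_g]+\Pi_{1/\bar m}\widehat{\mathbb E}[R_g].
$$
By (5.4) and interpolation, $\|\Pi_nP_\mu\|_{\theta\to\theta}\le C(\|n\|_\infty+\mu^{-1}\|\nabla n\|_\infty)$.

Choose first $\epsilon=c(\widehat{\mathbb E}e^{\|g\|_\infty})^{-2}$ with $c$ small, and then $\mu=1+\widehat{\mathbb E}\|\nabla n\|_\infty\le\widehat C$. This gives $\|E\|_{\theta\to\theta}\le\frac12$. Since $\|I-P_\mu\|_{\theta\to1}\le\mu$, it also gives $\|R\|_{\theta\to1}\le\widehat C$.

The inverse of $I+E+R$ is $X=L^{-1}\widehat G^{-1}\Pi_{\bar m}$, and $\|X\|_{1\to1}\le\widehat C$ by (4.1). Hence (5.5) bounds $L^{-1}\widehat G^{-1}=X\Pi_{1/\bar m}$ by $\widehat C$ in the norm $\|\cdot\|_{\theta\to\theta}$. $\square$

**Theorem 5.5 (Arbitrary positive quadrature).** Let $g_1,\dots,g_N\in C^\alpha(\overline D)$, and let $0<t<\alpha\le1$ or $t=\alpha=1$. Then
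$$
\lambda_{\max}\le(1+\gamma)\,\widehat C\,k^{2-2t}.
$$

*Proof.* Let $\theta=1-t$. By (4.1), $\widehat G+s\ge k^{-2}/\widehat C$. Lemma 5.4 and the Heinz inequality yield
$$
\|u\|_{\theta-2}\le\widehat C\|\widehat Gu\|_\theta\le\widehat C\|\widehat G^{1-\theta/2}u\|\le\widehat Ck^\theta\|(\widehat G+s)u\|.\tag{5.6}
$$
Since $\|K_iu\|\le C_{g_i}\|u\|_{\theta-2}$, we get $\rho\le\widehat Ck^\theta$. Lemma 5.1 concludes the proof. $\square$

The case $\alpha=1$ explains the robustness of $S_{\rm LR}$ observed in [18]. For $\alpha<1$, Corollary 7.4 shows that the exponent cannot be lowered below $2-2\alpha$.

## 6. A reverse Jensen inequality

From now on Assumption 1 holds, and $\alpha\in(0,\nu)$ is fixed. Let $G=\mathbb EK_g$. We also fix
$$
\nu'=\frac\nu2,\qquad d<r<\frac d{1-\nu'},\qquad\frac1q=\frac12+\frac1r,\qquad H'=H^{\nu'+d/2}(D).
$$
The embedding $H\subset H'$ is compact, and $H\subset C^\alpha\cap W^{1,r}$.

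Although the realizations of $g$ are rough, the Cameron–Martin directions are regular enough for (5.3). Moreover, (5.2) expresses the change of the state through the state alone, without the source. The first two lemmas exploit this, and hold for every deterministic $g\in C^\alpha(\overline D)$.

**Lemma 6.1.** If $2<p<\infty$ and $\frac1p>\frac12-\frac1d$, then $\|\nabla K_gf\|_{L^p}\le C_g\|f\|$ for all $f\in Y^h$. Consequently $\|B_gF\|\le C_g\|F\|_{L^q}$.

*Proof.* On a bounded convex domain, $\Delta:W_0^{1,p}\to W^{-1,p}$ is an isomorphism [8]. Under our mesh assumptions, the Ritz projection is uniformly bounded on $W^{1,p}_0$ [7, Corollary 3.2]. For $w\in Y^h$, extend the functional $(\nabla w,\nabla\cdot)$ from $Y^h$ to $W_0^{1,p'}$ by the Hahn–Banach theorem. Then $w$ is the Ritz projection of the solution of the corresponding Poisson problem, so
$$
\|\nabla w\|_{L^p}\le C_0\sup_{0\neq v\in Y^h}\frac{(\nabla w,\nabla v)}{\|\nabla v\|_{L^{p'}}}.
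$$
By (2.1) there is $\phi$ with $\|1-e^{g-\phi}\|_\infty\le1/(2C_0)$ and $\|e^{-\phi}\|_{\rm Lip}\le C_g$. Testing the equation for $w=K_gf$ with $\Pi_{e^{-\phi}}v$ gives
$$
(\nabla w,\nabla v)=\int(1-e^{g-\phi})\nabla w\cdot\nabla v+(f,\Pi_{e^{-\phi}}v)-\int e^g\nabla w\cdot F_{e^{-\phi}}v.
$$
The first term can be absorbed. The other two are at most $C_g\|f\|\|v\|\le C_g\|f\|\|\nabla v\|_{L^{p'}}$, by the Sobolev inequality.

The last claim follows with $p=q'$ from $(B_gF,f)=\int e^gF\cdot\nabla K_gf$. $\square$

**Lemma 6.2 (Relative sensitivity).** Let $y=K_gu$. The derivative $\phi\mapsto\partial_\phi y$ with respect to $g$ is a Hilbert–Schmidt map from $H'$ to $Y^h$, with norm at most $C_g\|y\|$.

*Proof.* Since $F_1=0$, differentiating (5.2) gives
$$
\partial_\phi y=-\Pi_\phi y+B_gF_\phi y.
$$
Point evaluations are uniformly bounded on $H'$. Hence the squared Hilbert–Schmidt norm of the first term is at most $Ch^d\sum_jy(x_j)^2\le C\|y\|^2$.

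For the second term, we use a bounded extension operator and a Riesz basis of $H^{\nu'+d/2}(\mathbb R^d)$ made of compactly supported wavelets [15]. A basis function $\psi$ of level $l\ge0$ is supported in a cube $Q_\psi$ of side $C2^{-l}$, and
$$
\|\psi\|_\infty+2^{-l}\|\nabla\psi\|_\infty\le C2^{-l\nu'}.
$$
The cubes of one level have bounded overlap. Put $\sigma=\nu'-1+d/r>0$. By Lemma 6.1, it is enough to prove
$$
\sum_{\psi\text{ of level }l}\|F_\psi y\|_{L^q}^2\le C2^{-2l\sigma}\|y\|^2.\tag{6.1}
$$

Suppose $2^{-l}\ge h$. Let $U_\psi$ be the union of the elements meeting $Q_\psi$. These sets have bounded overlap, and (5.3) gives $\|F_\psi y\|_{L^q}\le C2^{-l\sigma}\|y\|_{L^2(U_\psi)}$. This proves (6.1).

Suppose $2^{-l}<h$. We estimate the two parts of $F_\psi y$ separately:
$$
\|\psi\nabla y\|_{L^q}\le\|\psi\|_{L^r}\|\nabla y\|_{L^2(Q_\psi\cap D)}\le C2^{-l\sigma}h\|\nabla y\|_{L^2(Q_\psi\cap D)},
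$$
$$
\|\nabla\Pi_\psi y\|_{L^q}\le C2^{-l\nu'}h^{d/q-1}\sum_{x_j\in Q_\psi}|y(x_j)|\le C2^{-l\sigma}h^{d/2}\sum_{x_j\in Q_\psi}|y(x_j)|.
$$
The last step uses $h^{d/r-1}\le2^{l(1-d/r)}$. Each $Q_\psi$ contains a bounded number of nodes. Squaring, summing and applying the inverse inequality gives (6.1) again. $\square$

Choose an orthonormal basis $(e_j)$ of $H$ consisting of functions in $C^\infty(\overline D)$. Write $g=\sum_j\xi_je_j$ with independent standard normal $\xi_j$, and let $g^{(n)}=\sum_{j>n}\xi_je_j$. The Cameron–Martin space $H_n$ of $g^{(n)}$ is the closed span of $\{e_j\}_{j>n}$ in $H$. As $g^{(n)}$ is a conditional expectation of $g$, it satisfies (3.2) uniformly in $n$.

The factor $C_g$ in Lemma 6.2 is unbounded. The next lemma allows us to separate it from $\|y\|$.

**Lemma 6.3 (Comparison of moments).** For $1\le p<\infty$, there is $C_p$ such that, for all $n\ge0$, all $h$ and all $u\in Y^h$,
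$$
\big(\mathbb E\|K_{g^{(n)}}u\|^p\big)^{1/p}\le C_p\,\mathbb E\|K_{g^{(n)}}u\|.
$$

*Proof.* By Lemmas 5.2 and 6.1, for $\tilde g\in C^\alpha$ and $\phi\in H$,
$$
\|K_{\tilde g+\phi}u\|\le C\exp\big(C\|\tilde g\|_{C^\alpha}+C\|\phi\|_H\big)\|K_{\tilde g}u\|.
$$
Let $a=\mathbb E\|K_{g^{(n)}}u\|$. By Markov's inequality, $g^{(n)}$ belongs to
$$
\mathcal E=\{\tilde g:\|\tilde g\|_{C^\alpha}\le4\mathbb E\|g\|_{C^\alpha},\ \|K_{\tilde g}u\|\le4a\}
$$
with probability at least $1/2$. Borell's inequality then gives $\mathbb P(\|K_{g^{(n)}}u\|>Ce^{C\tau}a)\le e^{-\tau^2/2}$ for all $\tau\ge0$. Integrating this tail bound proves the claim. $\square$

**Theorem 6.4 (Reverse Jensen inequality).** Let $D$ be a convex polytope in dimension two or three, let $Y^h$ be as in Section 4.2, and let Assumption 1 hold. For $1\le p<\infty$, there is $C_p$, independent of $h$, such that
$$
\big(\mathbb E\|K_gu\|^p\big)^{1/p}\le C_p\|Gu\|\qquad\text{for all }u\in Y^h.
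$$
Likewise, the exact solution of (3.1) satisfies $(\mathbb E\|y\|^p)^{1/p}\le C_p\|\mathbb Ey\|$ for every deterministic $u\in H^{-1}(D)$.

*Proof.* We first treat a tail of the series. Let $\epsilon_n$ be the norm of the embedding $H_n\subset H'$. By compactness, $\epsilon_n\to0$. For $y_0=K_{g^{(n)}}u$, Poincaré's inequality, Lemma 6.2, the Cauchy–Schwarz inequality and Lemma 6.3 give
$$
\mathbb E\|y_0-\mathbb Ey_0\|^2\le\epsilon_n^2\,\mathbb E\big[C_{g^{(n)}}\|y_0\|^2\big]\le C\epsilon_n^2\,\mathbb E\|y_0\|^2.
$$
Fix $n$, independently of $h$ and $u$, such that $C\epsilon_n^2\le\frac12$. With $G_0=\mathbb EK_{g^{(n)}}$, we obtain $\mathbb E\|y_0\|^2\le2\|G_0u\|^2$. By Lemma 6.3,
$$
(\mathbb E\|y_0\|^p)^{1/p}\le C_p\|G_0u\|\quad\text{for all }p<\infty.\tag{6.2}
$$

We now add back the first $n$ terms. The field $\phi=g-g^{(n)}$ is independent of $y_0$, and $\|e^{-\phi}\|_{\rm Lip}$ has finite moments of all orders. By (5.2),
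$$
K_gu=\Pi_{e^{-\phi}}y_0-B_gF_{e^{-\phi}}y_0,\qquad\|B_gF_{e^{-\phi}}y_0\|_1\le C_g\|e^{-\phi}\|_{\rm Lip}\|y_0\|.
$$
Together with (6.2) and Hölder's inequality, this gives $(\mathbb E\|K_gu\|^p)^{1/p}\le C_p\|G_0u\|$.

It remains to compare $G_0$ with $G$. Taking expectations in the last display gives
$$
G=(\Pi_m+R)G_0,\qquad m=\mathbb Ee^{-\phi}=\exp\Big(\tfrac12\sum_{j\le n}e_j^2\Big),\qquad\|R\|_{0\to1}\le C.
$$
Thus $X=G_0G^{-1}\Pi_m$ satisfies $X(I+\Pi_{1/m}R)=I$. Both $G$ and $G_0$ are spectrally equivalent to $L^{-1}$, so $\|X\|_{1\to1}\le C$. By (5.5) with $\theta=0$, we get $\|X\|\le C$. Hence $\|G_0u\|\le C\|Gu\|$, which proves the discrete claim.

For $u\in H^{-1}(D)$, the Galerkin solutions converge almost surely in $H^1_0(D)$ as $h\to0$, and are bounded by $C_g\|u\|_{H^{-1}}$. Dominated convergence gives the last claim. $\square$

**Remark 6.5 (Failure in one dimension).** Let $D=(0,1)$, and let $g$ be a Matérn field with $\nu<1/2$ and covariance $\Sigma(x-z)$. Put $a=e^{-g}$, $\psi(x)=\sin(j\pi x)$ and $u=-\psi''$. Then
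$$
y(x)=\int_0^1\big(\mathbf 1_{z<x}-\Theta_g(x)\big)a(z)\psi'(z)\,dz,\qquad\Theta_g(x)=\int_0^xa\Big/\int_0^1a.
$$
The Cameron–Martin formula gives $\mathbb E[\Theta_g(x)a(z)]=\mathbb E[a(0)]\,\mathbb E[\Theta_{g-\Sigma(\cdot-z)}(x)]$. This is Lipschitz in $z$, uniformly in $x$, because $\Sigma'\in L^1$. Integration by parts then shows that $\|\mathbb Ey\|\le C$ uniformly in $j$.

Now take $\phi(z)=z\cos(j\pi z)$, so that $\|\phi\|_H\le Cj^{\nu+1/2}$. By the Riemann–Lebesgue lemma, for $0<x<1$,
$$
\frac{\partial_\phi y(x)}{j\pi}\longrightarrow-\frac12\int_0^1\big(\mathbf 1_{z<x}-\Theta_g(x)\big)a(z)\,z\,dz>0.
$$
The convergence is dominated, so $\|\mathbb E\partial_\phi y\|\ge cj$ for large $j$. Gaussian integration by parts gives $\|\mathbb E\partial_\phi y\|^2\le\|\phi\|_H^2\,\mathbb E\|y\|^2$. Hence $\mathbb E\|y\|^2\ge cj^{1-2\nu}$, and (1.1) fails.

## 7. Monte Carlo sampling of a rough field

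In this section the samples are drawn by Monte Carlo. We fix $0<t<\alpha<\nu$. The symbol $\Xi$ denotes a generic random variable, at least one, each of whose moments is bounded independently of $h,\beta,N$. Products of such variables are of the same type. By (3.2) and Jensen's inequality, so are $C_{g_i}$ and $\widehat C$.

### 7.1. Upper bound

We use the matrix Rosenthal inequality [13, Corollary 7.4]. For independent copies $Y_i$ of a centered symmetric random matrix $Y$, and $p\ge6$,
$$
\Big(\mathbb E\Big\|\sum_{i=1}^NY_i\Big\|_{S_p}^p\Big)^{1/p}\le C_p\Big(N^{1/2}\|\mathbb EY^2\|_{S_{p/2}}^{1/2}+N^{1/p}\big(\mathbb E\|Y\|_{S_p}^p\big)^{1/p}\Big).\tag{7.1}
$$
The constant does not depend on the dimension.

**Lemma 7.1.** For every $\varepsilon>0$, $\rho^2\le\Xi\,(1+k^{2-2\nu+\varepsilon}/N)$.

*Proof.* We may assume $\varepsilon\le1$. Choose $t\ge\nu-\varepsilon/4$, and put $\theta=1-t$, $a=\varepsilon/8$ and $p_0=\max\{6,2d/\theta\}$. By (4.1), $\|L^{-\theta/2}\|_{S_{p_0}}\le C$. Lemma 5.4 therefore gives
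$$
\|T_i\|_{S_{p_0}}\le C_{g_i},\qquad T_i:=K_iL^{1-\theta/2}.
$$
Apply (7.1) with $p\ge p_0$ to the symmetric dilations of $T_i-\mathbb ET_i$. This gives
$$
\|(\widehat G-G)u\|\le\Xi N^{-1/2}\|u\|_{\theta-2}\quad\text{for all }u\in Y^h.\tag{7.2}
$$

Next define $\Lambda=(G^2+N^{a-1}L^{\theta-2})^{1/2}$ and $X_i=\Lambda^{-1}K_i^2\Lambda^{-1}$. The bound on $T_i$ implies $\|X_i\|_{S_{p_0}}\le C_{g_i}N^{1-a}$. Theorem 6.4 with $p=2$ gives $\|\mathbb EX_1\|\le C$. With $p=4$ it gives
$$
(\mathbb E[X_1^2]v,v)\le N^{1-a}\,\mathbb E\big[C_g\|K_g\Lambda^{-1}v\|^2\big]\le CN^{1-a}\|v\|^2.
$$
We also have $\|\mathbb EX_1^2\|_{S_{p_0}}\le CN^2$. For $p\ge4p_0/a$, it follows that
$$
\|\mathbb EX_1^2\|_{S_{p/2}}\le CN^{1-a+4p_0/p}\le CN.
$$
For $Y_i=X_i-\mathbb EX_i$ we have $0\le\mathbb EY_i^2\le\mathbb EX_i^2$, so both terms in (7.1) are at most $C_pN$. Hence $\|\widehat{\mathbb E}[X]\|\le\Xi$. Using (7.2) and then (5.6), we get for all $u$
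$$
\begin{aligned}
\widehat{\mathbb E}\|Ku\|^2&\le\Xi\big(\|Gu\|^2+N^{a-1}\|u\|_{\theta-2}^2\big)\\
&\le\Xi\big(\|\widehat Gu\|^2+N^{a-1}\|u\|_{\theta-2}^2\big)
\le\Xi\big(1+N^{a-1}k^{2\theta}\big)\|(\widehat G+s)u\|^2.
\end{aligned}
$$
If $N\ge k^4$, then $N^{a-1}k^{2\theta}\le1$. Otherwise $N^ak^{2\theta}\le k^{2-2\nu+\varepsilon}$. $\square$

### 7.2. Lower bound

We look for the control whose regularized mean state equals a given state of the first sample. We then resample the oscillations of that sample at a scale of order $1/k$, and show that the control must change by at least $ck^{1-\nu}$.

**Lemma 7.2.** For every $\eta\in(0,1)$ there is $c>0$ such that $1+\rho^2\ge ck^{2-2\nu}/N$ with probability at least $1-\eta$.

*Proof.* The claim is trivial for bounded $k$, so we assume $k\ge k_0(\eta)$, with $k_0$ large. Let $f$ be a normalized eigenvector of $L$ for its smallest eigenvalue. This eigenvalue lies in $[c,C]$, since $h\le1/k_0$. Set
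$$
u=(\widehat G+s)^{-1}K_1f.
$$
The definition of $\rho$ gives $\|(K_1-\widehat G)(\widehat G+s)^{-1}\|\le\sqrt N\rho$. Taking adjoints, $\|u\|\le1+\sqrt N\rho$. It thus suffices to prove that $\|u\|\ge ck^{1-\nu}$ with probability at least $1-\eta$. Put $\eta'=\eta^2/3$.

*Step 1: isolating the first sample.* The operator $\Gamma=s+N^{-1}\sum_{i\ge2}K_i$ does not depend on $g_1$. Since $N\ge2$ and $s\le k^{-2}$,
$$
\Xi^{-1}L^{-1}\le\Gamma\le\Xi\,(L^{-1}+k^{-2}).\tag{7.3}
$$
Let $w=\Gamma u=K_1(f-u/N)$. Then $w=Jf$, where
$$
J=(K_1^{-1}+N^{-1}\Gamma^{-1})^{-1}=K_1-N^{-1}K_1(\widehat G+s)^{-1}K_1.
$$
The first formula shows that $\Xi^{-1}L^{-1}\le J\le\Xi L^{-1}$.

By the Heinz inequality, $\|\cdot\|_{t-1}$ is equivalent, up to a factor $\Xi$, to $\|\widehat G^{(1-t)/2}\cdot\|$. In the latter norm, $\widehat G(\widehat G+s)^{-1}$ is a contraction. Lemma 5.4 and the second formula therefore give $\|J\|_{t-1\to t+1}\le\Xi$.

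For measurable $U\subset D$, Lemma 6.1 with $g=0$ and $p=4$ gives $\|\nabla v\|_{L^2(U)}\le C|U|^{1/4}\|v\|_2$. We interpolate this with $\|\nabla v\|_{L^2(U)}\le\|v\|_1$. Altogether,
$$
\|w\|_1\ge\Xi^{-1},\qquad\|w\|_{1+t}\le\Xi,\qquad\int_U|\nabla w|^2\le\Xi\,|U|^{t/2}\quad\text{for all }U.\tag{7.4}
$$

*Step 2: resampling.* Let $\delta\in(0,1/10)$, to be fixed shortly, and assume $k\ge\delta^{-2}$. Consider the cubes $Q\subset D$ of a grid of spacing $\ell=1/(\delta k)\le\delta$. Write
$$
Q^j=\{x\in Q:\operatorname{dist}(x,\partial Q)\ge j/k\}.
$$
Let $\phi_Q$ be rescaled translates of one smooth bump, with $0\le\phi_Q\le1$, $\phi_Q=1$ on $Q^4$, and support in $Q^3$. Scaling, and interpolation between integer Sobolev orders, give $\|\sum a_Q\phi_Q\|_H\le C_\delta k^\nu|a|$. So, for $b=c_\delta k^{-\nu}\le1$, the map $\Phi a=b\sum a_Q\phi_Q$ is a contraction into $H$.

After enlarging the probability space, we can therefore write
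$$
g_1=g^\circ+b\sum_Q\xi_Q\phi_Q,
$$
where $\xi$ is a standard normal vector independent of $g^\circ,g_2,\dots,g_N$. Explicitly, $\xi=(\mathcal W(b\phi_Q))_Q+(I-\Phi^*\Phi)^{1/2}\xi^0$, where $\mathcal W$ is the Paley–Wiener map of $g_1$ and $\xi^0$ is an independent standard normal vector.

Let $\mathcal F$ be the $\sigma$-algebra generated by $g^\circ,g_2,\dots,g_N$ and the integer parts $\lfloor\xi_Q\rfloor$. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal F$. Primes will mark quantities computed with $\xi'$ in place of $\xi$. Note that $|\xi_Q-\xi'_Q|\le1$.

The conditional density of $\xi_Q$ is at most $C(1+|\lfloor\xi_Q\rfloor|)$. Hence $\mathbb P(|\xi_Q-\xi_Q'|<\delta)\le C\delta$, and the set
$$
V=\bigcup\{Q^4:|\xi_Q-\xi'_Q|\ge\delta\}
$$
satisfies $\mathbb E|D\setminus V|\le C\delta$. The variables $\Xi$ in (7.4) do not depend on $\delta$. By Markov's inequality, we can thus fix $\delta=\delta(\eta)$ so that
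$$
\int_V|\nabla w|^2\ge\tfrac12\|w\|_1^2\quad\text{with probability at least }1-\eta'.\tag{7.5}
$$
From here on, constants may depend on $\delta$.

*Step 3: the state changes.* Put $m=e^{g_1'}-e^{g_1}$ and $z=w-w'=\Gamma(u-u')$. Subtracting the equations for $w$ and $w'$ gives
$$
A[m]w=A[e^{g_1'}]z+N^{-1}(u-u'),\qquad\text{that is,}\qquad z=J'A[m]w.\tag{7.6}
$$
We have $\|m\|_\infty\le\Xi k^{-\nu}$ and $\|m\|_{C^\alpha}\le\Xi k^{\alpha-\nu}$. By Lemma 5.3 and Step 1,
$$
\|z\|_{1+t}\le\Xi k^{t-\nu}.\tag{7.7}
$$

Let $\chi_Q$ be a cut-off with values in $[0,1]$, equal to one on $Q^2$, supported in $Q^1$, and with $|\nabla\chi_Q|\le k$. Let $w_Q$ be the mean of $w$ on $Q$, and let $v_Q$ be the nodal interpolant of $\chi_Q(w-w_Q)$. As $h\le1/k$, the function $v_Q$ is supported in $Q$ and equals $w-w_Q$ on $Q^3$. The elementwise form of (5.3) and the Poincaré inequality on $Q$ give
$$
k\|v_Q\|+\|v_Q\|_1\le C\|\nabla w\|_{L^2(Q)}.
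$$
Testing (7.6) with $\sum_Q\operatorname{sign}(\xi'_Q-\xi_Q)v_Q$, we obtain
$$
\int_D|m||\nabla w|^2\le\Xi\big(\|z\|_1+k^{-1}\|u-u'\|\big).
$$
On $V$ we have $|m|\ge\Xi^{-1}k^{-\nu}$. So, on the event (7.5),
$$
k^{-\nu}\le\Xi\big(\|z\|_1+k^{-1}\|u-u'\|\big).\tag{7.8}
$$

*Step 4: little of the change is at low frequencies.* Let $\mu\ge1$ and $n=\lfloor(k/\mu)^d\rfloor$. Let $P_n$ be the orthogonal projection onto eigenvectors of $\Gamma$ for its $n$ largest eigenvalues, with $P_n=I$ if $n\ge\dim Y^h$. We choose it $\mathcal F$-measurably.

Differentiating $w=Jf$ gives $\partial_{\xi_Q}w=-bJA[e^{g_1}\phi_Q]w$. Hence
$$
P_n\Gamma^{-1/2}\partial_{\xi_Q}w=-b\,\mathcal ZF_Q,\qquad\mathcal Z=P_n\Gamma^{-1/2}JLB_0,\qquad F_Q=e^{g_1}\phi_Q\nabla w.
$$
The operator $\mathcal Z:L^2(D)^d\to Y^h$ has rank at most $n$ and norm at most $\Xi$. The fields $F_Q$ have disjoint supports, so they are orthogonal.

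For $F_Q\neq0$, the ratios $\|\mathcal ZF_Q\|^2/\|F_Q\|^2$ are each at most $\|\mathcal Z\|^2$, and their sum is at most $\|\mathcal Z\|_{S_2}^2\le n\|\mathcal Z\|^2$. Thus $\sum_Q\|\mathcal ZF_Q\|^2$ is at most $\|\mathcal Z\|^2$ times the sum of the $n$ largest values $\|F_Q\|^2$. By (7.4),
$$
\sum_Q\|\mathcal ZF_Q\|^2\le\Xi\,(n\ell^d)^{t/2}\le\Xi\mu^{-dt/2}.
$$
Given $\mathcal F$, the law of $\xi$ is a standard Gaussian measure restricted to a box. Such a law satisfies the Poincaré inequality with constant one [2]. Therefore
$$
\mathbb E\|P_n\Gamma^{-1/2}z\|^2\le2b^2\,\mathbb E\sum_Q\|\mathcal ZF_Q\|^2\le Ck^{-2\nu}\mu^{-dt/2}.\tag{7.9}
$$

*Step 5: the control changes.* By (7.3) and (4.1), the remaining eigenvalues of $\Gamma$ are at most $\Xi\mu^2k^{-2}$. Hence
$$
\|(I-P_n)\Gamma^{-1/2}z\|=\|(I-P_n)\Gamma^{1/2}(u-u')\|\le\Xi\mu k^{-1}\|u-u'\|.
$$
For $\tau\ge1$, split the spectrum of $L$ at $(\tau k)^2$. Below this value, $\lambda\le(1+\tau^2)(\lambda^{-1}+k^{-2})^{-1}$. So (7.3) and (7.7) give
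$$
\|z\|_1\le\Xi\tau\|\Gamma^{-1/2}z\|+(\tau k)^{-t}\|z\|_{1+t}\le\Xi\big(\tau\|\Gamma^{-1/2}z\|+\tau^{-t}k^{-\nu}\big).
$$
Inserting these bounds in (7.8), we find on the event (7.5)
$$
1\le\Xi\Big(\tau^{-t}+\tau k^\nu\|P_n\Gamma^{-1/2}z\|+\tau\mu k^{\nu-1}\|u-u'\|\Big),
$$
where $\Xi$ does not depend on $\tau$ or $\mu$.

Choose $C_*$ with $\mathbb P(\Xi>C_*)\le\eta'$, and then $\tau$ with $C_*\tau^{-t}\le\frac14$. By (7.9), we can then choose $\mu$ so that $C_*\tau k^\nu\|P_n\Gamma^{-1/2}z\|\le\frac14$ with probability at least $1-\eta'$. None of these choices depends on $h,\beta,N$. It follows that $\|u-u'\|\ge2ck^{1-\nu}$ with probability at least $1-3\eta'$.

Finally, $u$ and $u'$ are independent and identically distributed given $\mathcal F$. By Jensen's inequality,
$$
\mathbb P(\|u\|<ck^{1-\nu})^2\le\mathbb P\big(\|u\|<ck^{1-\nu},\ \|u'\|<ck^{1-\nu}\big)\le3\eta'=\eta^2.\qquad\square
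$$

### 7.3. The sample size threshold

**Theorem 7.3 (Spectrum of $S_{\rm LR}^{-1}S$).** Let $D$ be a convex polytope in dimension two or three, let $Y^h$ be as in Section 4.2, and let Assumption 1 hold. For all $\varepsilon>0$ and $\eta\in(0,1)$, there are $c_\eta,C_{\eta,\varepsilon}>0$ with the following property. For each $0<h,\beta\le1$, $\gamma\ge0$ and $N\ge2$, Monte Carlo sampling gives $\frac12\le\lambda_{\min}\le1$ and, with probability at least $1-\eta$,
$$
c_\eta\Big(1+\frac{k^{2-2\nu}}N\Big)\le\lambda_{\max}\le C_{\eta,\varepsilon}(1+\gamma)\Big(1+\frac{k^{2-2\nu+\varepsilon}}N\Big).
$$

*Proof.* Apply Markov's inequality in Lemma 7.1, and use Lemma 7.2, each with failure probability $\eta/2$. The claim follows from Lemma 5.1. $\square$

**Corollary 7.4 (Hölder continuity is not sufficient).** For $0<\alpha<1$ and $\varepsilon>0$, there are $g_1,g_2\in C^\alpha(\overline D)$ such that, with equal weights and $\beta=h^4$, we have $\lambda_{\max}\ge h^{-(2-2\alpha-\varepsilon)}$ along a sequence $h\to0$.

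*Proof.* Take a Matérn field with $\alpha<\nu<\min\{1,\alpha+\varepsilon/2\}$, $N=2$, and a sequence of meshes with $h\to0$. On each mesh, the lower bound of Theorem 7.3 with $\eta=1/2$ holds with probability at least $1/2$. By Fatou's lemma, with probability at least $1/2$ it holds on infinitely many of them. $\square$

For the bounded field that takes these two values, the quadrature is exact. When $\varepsilon<2-2\alpha$, Lemma 5.1 shows that $\rho$ is unbounded, so the discrete inequality of Theorem 6.4 fails for this field.

Let us spell out the consequences for the optimality system. By [18, Lemma 5.1], preconditioning it with $\operatorname{diag}(M_\gamma,\beta M_s,S_{\rm LR})$ gives the eigenvalues $1$ and $(1\pm\sqrt{1+4\lambda})/2$, where $\lambda$ runs over the spectrum of $S_{\rm LR}^{-1}S$. The spectral condition number is thus comparable to $\sqrt{\lambda_{\max}}$. For fixed $\gamma$ and $N\geq2$, there are two regimes.

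- If $N\ge k^{2-2\nu+\varepsilon}$, the condition number is bounded in probability. So is the number of MINRES iterations needed to reduce the preconditioned residual by a fixed factor.
- If $N/k^{2-2\nu}\to0$, the condition number tends to infinity in probability.

For the exponential covariance and $h\le\beta^{1/4}$, the threshold is $N\approx\beta^{-1/4}$, in both two and three dimensions.

## 8. Conclusion

For log-normal fields of smoothness $0<\nu<1$ on convex polytopes in two and three dimensions, the robustness of the matching preconditioner is an effect of averaging. With $N\ge2$ Monte Carlo samples, its largest eigenvalue is of order $1+k^{2-2\nu}/N$, up to an arbitrarily small power of $k$ in the second term. The term $1$ reflects the reverse Jensen inequality. The second term measures the roughness that survives in a finite sample.

The analysis has three limitations. It concerns the exact preconditioner, not the mean or Chebyshev approximations used to apply it in [18]. The constants are not uniform in the variance of the field. Finally, the lower bound concerns the largest eigenvalue; a lower bound on iteration counts would also require information on how the large eigenvalues are distributed.

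## References

[1] V. I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

[2] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

[3] C. I. Cârstea. A note on several inverse problems with generally random coefficients. arXiv:2605.20004.

[4] J. Charrier, R. Scheichl, and A. L. Teckentrup. Finite element error analysis of elliptic PDEs with random coefficients and its application to multilevel Monte Carlo methods. *SIAM J. Numer. Anal.*, 51:322–352, 2013.

[5] G. Ciaramella, F. Nobile, and T. Vanzan. A multigrid solver for PDE-constrained optimization with uncertain inputs. *J. Sci. Comput.*, 101, 2024.

[6] N. Clozeau, A. Gloria, and S. Qi. Quantitative homogenization for log-normal coefficients. arXiv:2403.00168.

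[7] L. Diening, J. Rolfes, and A. J. Salgado. Pointwise gradient estimate of the Ritz projection. arXiv:2305.03575.

[8] S. J. Fromm. Potential space estimates for Green potentials in convex domains. *Proc. Amer. Math. Soc.*, 119:225–233, 1993.

[9] A. Gloria and D. Marahrens. Annealed estimates on the Green functions and uncertainty quantification. arXiv:1409.0569.

[10] C. I. Goldstein, T. A. Manteuffel, and S. V. Parter. Preconditioning and boundary conditions without $H_2$ estimates: $L_2$ condition numbers and the distribution of the singular values. *SIAM J. Numer. Anal.*, 30:343–376, 1993.

[11] Z. Li, A. Onwunta, and B. Sousedík. Stochastic Galerkin method and hierarchical preconditioning for PDE-constrained optimization. arXiv:2512.23804.

[12] Z. Li, A. Onwunta, and H. Wang. A preconditioned semismooth Newton method for box-constrained elliptic optimal control problems with random coefficients. arXiv:2611.00246.

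[13] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp. Matrix concentration inequalities via the method of exchangeable pairs. *Ann. Probab.*, 42:906–945, 2014.

[14] D. Marahrens and F. Otto. Annealed estimates on the Green function. arXiv:1304.4408.

[15] Y. Meyer. *Wavelets and Operators*. Cambridge University Press, 1992.

[16] M. F. Murphy, G. H. Golub, and A. J. Wathen. A note on preconditioning for indefinite linear systems. *SIAM J. Sci. Comput.*, 21:1969–1972, 2000.

[17] J. A. Nitsche and A. H. Schatz. Interior estimates for Ritz–Galerkin methods. *Math. Comp.*, 28:937–958, 1974.

[18] F. Nobile and T. Vanzan. Preconditioners for robust optimal control problems under uncertainty. *Numer. Linear Algebra Appl.*, 2023. Numbering as in arXiv:2110.07362.

[19] J. W. Pearson and J. Gondzio. Fast interior point solution of quadratic programming problems arising from PDE-constrained optimization. *Numer. Math.*, 137:959–999, 2017.

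[20] J. W. Pearson and A. J. Wathen. A new approximation of the Schur complement in preconditioners for PDE-constrained optimization. *Numer. Linear Algebra Appl.*, 19:816–829, 2012.

[21] M. Porcelli, V. Simoncini, and M. Tani. Preconditioning of active-set Newton methods for PDE-constrained optimal control problems. arXiv:1407.1144.
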